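# The Sparsity of Nearest Neighbor Preserving Fast Johnson-Lindenstrauss Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Johnson-Lindenstrauss Transform $PHD$ preserves the nearest neighbors of an $n$-point set in $\mathbb R^d$ with a number of rows that depends on the doubling constant $\lambda$ rather than on $n$. We ask how sparse $P$ can be. For constant success probability and aspect ratio $\Delta$, we show that $O(\epsilon^{-2}\log\lambda)$ rows and
$$O\big(\epsilon^{-2}\log^2\lambda+\log^2\min\{n,\log\Delta\}\big)$$
expected non-zero entries suffice. This number of entries is optimal when $d\ge n\ge\lambda$, $\Delta\ge\log\lambda$ and $\lambda$ exceeds a constant. The second term is needed even for doubling constant 2. A refined formula is tight for all $d\ge\lambda$. Finally, a small continuous perturbation of $D$ removes all dependence on $n$ and $\Delta$, at the price of $O(\log^3 d)$ further entries.

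## 1 Introduction

A common way to speed up a geometric algorithm is to first move its input to a space of lower dimension. The basic tool is the following.

**Lemma 1 (Johnson and Lindenstrauss [9]).** For $\epsilon\in(0,1)$, any $n$ points in $\mathbb R^d$ can be mapped linearly into $O(\epsilon^{-2}\log n)$ dimensions with all distances preserved up to a factor $1\pm\epsilon$.

Nearest neighbor search asks for less. One distance should not grow, and the others should not shrink too far. Indyk and Naor [8] showed that a Gaussian matrix with $k=O(\epsilon^{-2}\log(2/\epsilon)\log\lambda)$ rows achieves this on sets with doubling constant $\lambda$. Sivertsen [13] replaced the Gaussian matrix by the Fast Johnson-Lindenstrauss Transform (FJLT) $PHD$ of Ailon and Chazelle [1]. There the sparse matrix $P$ has
$$N=O(\epsilon^{-2}\log(2/\epsilon)\log\lambda\,\log^2n)$$
non-zero entries in expectation. Sivertsen points out that $N$, unlike $k$, still depends on $n$, and asks for sparser constructions.

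For preserving all distances, the best analysis of the FJLT that we know is by Fandina, Høgsgaard and Larsen [7]. For large $d$ their bound is $N=O(\epsilon^{-2}\log^2n+\epsilon^{-1}\log^3n/\log(1/\epsilon))$. Their matching lower bound concerns one vector and a polynomially small failure probability, so it limits the union bound rather than the behavior on a point set. Hadamard-based embeddings of general sets [12, 14] are governed by the Gaussian width of the set of directions. A small doubling constant does not control this width, since a doubling set can contain $n$ arbitrary directions at different scales.

In this paper we show that the relevant parameter is the number $J$ of distance scales seen from the query, which is at most $\min\{n,1+\log\Delta\}$. For constant success probability and $k=\Theta(\epsilon^{-2}\log\lambda)$,
$$N=O(\epsilon^{-2}\log^2\lambda+\log^2J)$$
suffices. For constant $\epsilon,\lambda$ and polynomial aspect ratio, this lowers $\log^2n$ to $(\log\log n)^2$. We also construct point sets on which sparser transforms return a wrong neighbor with probability $9/10$. When $\lambda$ lies between a universal constant and $d$, the two sides determine the optimal sparsity up to a constant factor, including its dependence on $d$.

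The dependence on $J$ comes from the discreteness of the signs in $D$. It survives, in weaker form, any fixed number of additional Hadamard rounds. It disappears when the signs are perturbed continuously.

## 2 Preliminaries

We write $\log$ for $\log_2$ and $\|\cdot\|$ for the $\ell_2$ norm. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $0<\epsilon\le1/4$ and $d=2^\ell\ge2$. Standard inequalities (A1)–(A4) are collected in the appendix.

**Definition 2 (Preserving the nearest neighbor [8, 13]).** An *instance* is a finite set $X\subset\mathbb R^d$ of at least two points, one of which is the query. We translate and scale so that the query is $0$ and its nearest neighbor $x'$ has norm 1. A linear map $\Phi$ *preserves* the instance if

1. $\min_{z\in X\setminus\{0\}}\|\Phi z\|\le1+\epsilon$, and
2. $\|\Phi y\|>1+\epsilon$ for all $y\in X$ with $\|y\|>1+2\epsilon$.

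It *errs* if the minimum in 1 is attained at a point of norm greater than $1+2\epsilon$. If $\Phi$ errs, then no multiple of $\Phi$ preserves the instance.

**Definition 3 (Doubling constant and scales).** The doubling constant $\lambda_X$ is the least $\lambda$ such that, for all $x\in X$ and $R>0$, the set $X\cap B(x,R)$ is covered by $\lambda$ balls of radius $R/2$ centered in $X$. The *number of scales* of an instance is the number of non-empty shells
$$X_i=\{y\in X:2^i\le\|y\|<2^{i+1}\},\qquad i\ge0.$$
The *aspect ratio* of $X$ is its diameter divided by its smallest non-zero distance.

**Definition 4 (FJLT [1]).** Let $\Phi=k^{-1/2}PHD$. Here $D$ is a diagonal matrix of random signs and $H$ is the orthogonal Walsh-Hadamard matrix. Each entry of the $k\times d$ matrix $P$ is $q^{-1/2}g_{ij}$ with probability $q$ and $0$ otherwise, where $g_{ij}\sim\mathcal N(0,1)$. All choices are independent. We write $S$ for the set of non-zero positions and $N=kdq=\mathbb E|S|$.

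Index the coordinates by $G=\mathbb F_2^\ell$. Put $\chi_a(j)=(-1)^{a\cdot j}$ and $f_z=\sum_az_a\chi_a=\sqrt d\,Hz$. With $\operatorname{avg}$ denoting the average over $G$, we have $\operatorname{avg}f_z^2=\|z\|^2$. For a set $I$ of rows define the *energy*
$$W_I(z)=\frac1N\sum_{(i,j)\in S,\ i\in I}f_z(j)^2 .$$
Its square root is a seminorm. Given $D$ and $S$, the coordinates $(\Phi x)_i$ are independent centered Gaussians with variances $W_{\{i\}}(Dx)$.

For a unit vector $x$ we have $\mathbb E[\|\Phi x\|^2\mid D]=1$ and $\mathbb E[(\Phi x)_i^4\mid D]\le3/k^2+3\operatorname{avg}f_{Dx}^4/(kN)$. Since $\mathbb E f_{Dx}(j)^4\le3$,
$$\operatorname{Var}\|\Phi x\|^2\le3/k+9/N.\tag{1}$$

## 3 The Sparsity Threshold

For integers $\lambda,J\ge2$ put
$$m=\log\lambda,\qquad L=\min\{\log J,d\},$$
$$\psi(L)=L\cdot\min\{L,\ \log(2L)\log(2d/L)\},\qquad\Lambda=\epsilon^{-2}m^2+\psi(L).$$

**Theorem 5.** There are universal constants $c,C,\lambda_0$ such that the following hold.

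**(a)** Let $k\ge C\epsilon^{-2}m$ and $q\ge\min\{1,C(\Lambda+Lm)/(kd)\}$. Then each instance with $\lambda_X\le\lambda$ and at most $J$ scales is preserved with probability at least $0.95$.

**(b)** Let $k$ be arbitrary, $L\ge8$, $q\le1/2$ and $N\le c\psi(L)$. Then $\Phi$ errs with probability at least $0.9$ on an instance with $\lambda_X=2$, at most $J$ points and aspect ratio at most $2^J$.

**(c)** Let $\lambda_0\le\lambda\le d$, $k\ge m$, $q\le1/2$ and $N\le c\epsilon^{-2}m^2$. Then $\Phi$ errs with probability at least $0.9$ on an instance with one scale, at most $\lambda$ points and aspect ratio at most $m$.

**Corollary 6.** Let $\lambda_0\le\lambda\le d$ and $k\ge C\epsilon^{-2}\log\lambda$, and require success probability $0.9$. For instances with $\lambda_X\le\lambda$ and at most $J$ scales, the optimal sparsity parameter is
$$q=\Theta(\min\{1,\Lambda/(kd)\}).$$
Suppose also that $\lambda\le n\le d$ and $\Delta\ge\log\lambda$. For instances with $\lambda_X\le\lambda$, at most $n$ points and aspect ratio at most $\Delta$, the optimum is
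$$N=\Theta\big(\epsilon^{-2}\log^2\lambda+\log^2\min\{n,\log\Delta\}\big).$$
The upper bound in the last formula holds for every $d$ and every $\lambda\ge2$.

*Proof.* We have $\log(2L)\log(2d/L)\ge\log d$. So $\lambda\le d$ implies $Lm\le\max\{m^2,\psi(L)\}$, and $J\le d$ implies $\psi(L)=L^2$. Always $\Lambda+Lm\le2(\epsilon^{-2}m^2+\log^2J)$. The upper bounds now follow from (a). For the lower bounds use (b) or (c), according to which term of $\Lambda$ is larger. In the second claim take $J=\min\{n,\lfloor\log\Delta\rfloor\}$. ∎

The value $q=\Theta(\log^2n/d)$ announced in the introduction of [13] is sufficient by (a). The smaller value $q=O(\ln(n^2d)/d)$ set in its Section 3.2 is not. For constant $k$ and $d=n$ it gives $N=O(\log n)$, while (b) requires $\Omega(\log^2n)$.

As in [8, 13], the upper bound rests on a distortion bound for near points and a shrinkage bound for far points. At our sparsity the upper tail of $\|\Phi x\|$ is too heavy for the usual chaining argument, so we chain in a weaker norm. We also stop refining the net of each shell once its failure probability is well below $1/J$. This is what replaces $n$ by $J$. The lower bounds are proved in Section 3.6.

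### 3.1 Smoothness

For $x\ne0$ and $v\ge1$, call $D$ *$v$-smooth for $x$* if $Dx=z+z'$ with
$$\operatorname{avg}\exp\big(f_z^2/(4\|x\|^2)\big)\le3\qquad\text{and}\qquad\|z'\|_1\le6\sqrt v\,\|x\|.$$

**Lemma 7.** $D$ is $v$-smooth for $x$ with probability at least $1-e^{-v}$. In that case $\operatorname{avg}f_{Dx}^4\le Cv\|x\|^4$ and $\operatorname{avg}f_{Dx}^6\le Cv^2\|x\|^6$.

*Proof.* Let $\|x\|=1$, and write $\circ$ for the coordinatewise product. The set $K=\{\theta\in\mathbb R^d:\operatorname{avg}\exp(f_{\theta\circ x}^2/4)\le3\}$ is closed and convex. For the sign vector $\sigma$ of $D$ we have $\mathbb E\exp(f_{\sigma\circ x}(j)^2/4)\le\sqrt2$, so $\Pr[\sigma\in K]\ge1/2$.

By (A1), with probability at least $1-e^{-v}$ some $\theta\in K$ has $\|\sigma-\theta\|\le6\sqrt v$. Take $z=\theta\circ x$ and $z'=(\sigma-\theta)\circ x$. Cauchy-Schwarz bounds $\|z'\|_1$.

The moment bounds follow from $\operatorname{avg}f_z^6\le C$, $|f_{z'}|\le6\sqrt v$ and $\operatorname{avg}f_{z'}^2\le(1+\|z\|)^2\le C$. ∎

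### 3.2 Fixing blocks and nets

Fix an instance with $\lambda_X\le\lambda$, and put $u=64\lceil m\rceil$.

For $s\le k$, split the rows into $s$ *blocks* $\beta$, each of size between $k/(2s)$ and $2k/s$. Define the norm
$$|w|_s=s^{-1/2}\sum_\beta\|w_\beta\|\le\|w\|,\qquad w\in\mathbb R^k.$$

For a radius $R$, the set $X\cap B(0,R)$ is covered by $\lambda^h$ balls of radius $R2^{-h}$ centered in $X$. For $y\in X\cap B(0,R)$, let $y_h$ be the center of one of these balls containing $y$, with $y_0=0$. Then $y_h=y$ for large $h$. There are at most $\lambda^{2h}$ pairs $(y_{h-1},y_h)$, and $\|y_h-y_{h-1}\|\le3R2^{-h}$.

**Lemma 8.** Let $u\le s\le k$ and $N\ge u^2$. Then $\omega_h=\max_{y\in X\cap B(0,R)}|\Phi(y-y_h)|_s$ satisfies
$$(\mathbb E\,\omega_h^u)^{1/u}\le CR2^{-3h/4}.$$

*Proof.* Let $x$ be a unit vector and let $W=\sum_\beta W_\beta(Dx)$. Given $D$ and $S$, the mean of $|\Phi x|_s$ is at most $\sqrt W$. Each $\|(\Phi x)_\beta\|$ is $\sqrt{W_\beta(Dx)}$-Lipschitz in the Gaussians of its block, so $|\Phi x|_s$ is $\sqrt{W/s}$-Lipschitz. By (A4) and $s\ge u$, its conditional $L^u$ norm is at most $C\sqrt W$.

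Put $p=u/2$. Apply (A3) given $D$, and then use $\mathbb Ef_{Dx}(j)^{2p}\le u^p$. This gives
$$\mathbb EW^p\le(2e)^p+u^{2p}N^{1-p}\le(2e)^p+u^2\le C^p.$$
Thus $|\Phi x|_s$ has $L^u$ norm at most $C\|x\|$ for every $x$.

The $L^u$ norm of a maximum of $M$ variables is at most $M^{1/u}$ times the largest of their $L^u$ norms. Summing along the chains,
$$(\mathbb E\,\omega_h^u)^{1/u}\le C\sum_{i>h}\lambda^{2i/u}R2^{-i}\le CR2^{-3h/4}.\qquad∎$$

### 3.3 Distortion bound

**Lemma 9.** Let $0<\eta\le1/2$ and $s=\lceil u/\eta^2\rceil$. Suppose $k\ge s$ and $N\ge su$. With probability at least $0.98$,
$$\|\Phi y\|^2\ge\|y\|^2-C\eta R^2\qquad\text{for all }y\in X\cap B(0,R).$$

*Proof.* By scaling, let $R=1$. Use $s$ blocks. Put $\tau=\eta^{-2/3}$, $h_*=\lceil4\log(1/\eta)\rceil$, and
$$\xi_\beta(x)=\sqrt s\,\|(\Phi x)_\beta\|,\qquad Q(x)=\frac1s\sum_\beta\min\{\xi_\beta(x)^2,\tau\}.$$
Then $\sqrt Q$ is subadditive, $Q(x)\le\|\Phi x\|^2$ and $Q(x)\le\sqrt\tau\,|\Phi x|_s$.

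By Lemma 7, except with probability $\sum_h2\lambda^{2h}e^{-hu}<0.001$, the matrix $D$ is $hu$-smooth for all non-zero vectors $y_h$ and $y_h-y_{h-1}$ with $1\le h\le h_*$. Fix such a $D$. For these vectors $x$, Minkowski's inequality, (A3) and Lemma 7 give
$$\mathbb E\,\xi_\beta(x)^6\le15\,\mathbb E\big(sW_\beta(Dx)\big)^3\le C\big(\|x\|^6+(s/N)^2\operatorname{avg}f_{Dx}^6\big)\le Ch^2\|x\|^6.\tag{2}$$
Since $t^2-\min\{t^2,\tau\}\le t^6/\tau^2$,
$$\mathbb E\,Q(y_{h_*})\ge\|y_{h_*}\|^2-Ch_*^2\eta^{4/3}\ge\|y\|^2-C\eta.$$

The difference $Q(y_h)-Q(y_{h-1})$ is an average of $s$ independent terms. Each is bounded in absolute value by $\tau$, and also by
$$\xi_\beta(y_h-y_{h-1})\big(\xi_\beta(y_h)+\xi_\beta(y_{h-1})\big),$$
which has $L^2$ norm at most $Ch2^{-h}$ by (2). By Bernstein's inequality, except with probability $2e^{-hu}$ the difference is within
$$C\big(h^{3/2}2^{-h}\eta+\tau h\eta^2\big)$$
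of its mean. With probability at least $0.999$ this holds for all pairs at all levels $h\le h_*$. The deviations sum to at most $C\eta$, so $Q(y_{h_*})\ge\|y\|^2-C\eta$.

Finally, Lemma 8 and Markov's inequality give $\omega_{h_*}\le C\eta^3$ with unconditional probability at least $0.99$. Then $\sqrt{Q(y-y_{h_*})}\le C\eta$, and so $\|\Phi y\|\ge\sqrt{Q(y_{h_*})}-C\eta$. As $\|y\|\le1$, the claim follows. ∎

### 3.4 Shrinkage bound

From now on we use $u$ blocks. A *half* is a union of $u/2$ blocks. There are at most $2^u$ halves, and each has at least $k/4$ rows. Call $z$ *$t$-spread* if $W_I(z)\ge t^2\|z\|^2$ for every half $I$.

**Lemma 10.** Let $x\ne0$, and fix $D$ and $S$ so that $Dx$ is $t$-spread. Then for all $t'>0$,
$$\Pr\big[|\Phi x|_u\le t'\|x\|\big]\le(24t'/t)^{u/4}.$$

*Proof.* Let $\|x\|=1$. The $u/2$ blocks of least energy carry at least $t^2$ together, so each of the other $u/2$ blocks carries at least $2t^2/u$. If $|\Phi x|_u\le t'$, then at least $u/4$ of the latter have $\|(\Phi x)_\beta\|\le4t'/\sqrt u$. By (A4) each does so with probability at most $6t'/t$, independently. A union bound gives $2^{u/2}(6t'/t)^{u/4}$. ∎

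It remains to show that vectors are spread. Let $\mathcal K_r=\{z:\|z\|_1\le\sqrt r\|z\|\}$. The next lemma is a one-sided variant of a theorem of Burstein, Iosevich and Krause [5]. We need a different sampling model and failure probability, so we prove it in the appendix by their method.

**Lemma 11.** There is a universal $c_1\in(0,1)$ with the following property. Let $I$ be a half and $r\ge\max\{u,\log d\}$. Suppose $q=1$ or $N\ge Cr\big(u+\log r\,\log(2+d/r)\big)$. With probability at least $1-2e^{-u}$, all $z\in\mathcal K_r$ satisfy $W_I(z)\ge c_1\|z\|^2$.

**Lemma 12.** There is a universal $t_0>0$ with the following property. Let $r\ge u$, let $Y\subset\mathbb R^d\setminus\{0\}$, and assume $|Y|\le e^r$ or $r\ge d$. Suppose $q=1$ or
$$N\ge Cr\min\{r,\ u+\log r\,\log(2+d/r)\}.$$
With probability at least $0.99$, the vector $Dy$ is $t_0$-spread for every $y\in Y$.

*Proof.* The case $q=1$ is immediate. Otherwise, since $u\ge64$, it suffices to treat one half $I$ with failure probability at most $5e^{-u}$.

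If $r\ge d$, then $\mathcal K_r=\mathbb R^d$ and the second term of the minimum is at most $3r$, so Lemma 11 applies. Assume therefore that $|Y|\le e^r$, and let $y\in Y$ be scaled to unit norm.

*Case 1: the minimum is $r$.* By Lemma 7, $\operatorname{avg}f_{Dy}^4\le Cr$ except with probability $e^{-2r}$. Then $W_I(Dy)$ is a sum of independent non-negative terms. Its mean is at least $1/4$, and the second moments of its terms sum to at most $Cr/N$. By (A2) it is at least $1/8$, except with probability $e^{-cN/r}\le e^{-2r}$.

*Case 2: the minimum is the second term.* Then $r\ge\frac12\log d$. We choose universal constants $\gamma$, $K_1$, $K$ in this order, starting with $12\gamma^2=c_1/16$. Apply Lemma 11 once, with $Kr$ in place of $r$. As in [2], split $y=y'+y''$, where $y'$ holds the coordinates of absolute value above $(K_1r)^{-1/2}$. Thus $\|y'\|_1\le\sqrt{K_1r}$.

Suppose $\|y''\|\ge\gamma$, and fix the signs on the support of $y'$. As a function of the other signs, $\operatorname{avg}|f_{Dy}|$ is convex and $(K_1r)^{-1/2}$-Lipschitz. By symmetry and Khintchine's inequality, its mean is at least $\gamma/2$. For $K_1$ large, (A1) shows that it is at least $\gamma/4$, except with probability $e^{-2r}$. Since $\operatorname{avg}f_{Dy}^2=1$, Cauchy-Schwarz then gives $|f_{Dy}|\ge\gamma/8$ on at least a $\gamma^2/64$ fraction of $G$. By a Chernoff bound, $W_I(Dy)\ge c\gamma^4$ except with probability $e^{-c\gamma^2N}\le e^{-2r}$.

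Suppose instead that $\|y''\|<\gamma$. Apply Lemma 7 to $y''$ if it is non-zero. Except with probability $e^{-2r}$, we get $Dy=z+z'$ with
$$\operatorname{avg}\exp\big(f_z^2/(4\gamma^2)\big)\le3,\qquad\|z'\|_1\le\sqrt{K_1r}+6\sqrt{2r}.$$
Jensen's inequality gives $\|z\|\le1/2$. So $\|z'\|\ge1/2$, and $z'\in\mathcal K_{Kr}$ for $K$ large. Hence $W_I(z')\ge c_1/4$. The vector $z$ depends only on $D$, so
$$\mathbb E_S\exp\big(NW_I(z)/(4\gamma^2)\big)\le e^{2N}.$$
Thus $W_I(z)\le12\gamma^2=c_1/16$, except with probability $e^{-N}\le e^{-2r}$. The triangle inequality gives $W_I(Dy)\ge c_1/16$.

In both cases a union bound over $Y$ finishes the proof. ∎

### 3.5 Embedding properties

For $h\le i$ let $Y_{i,h}=\{y_h:y\in X_i\}$, where the nets are taken for $R=2^{i+1}$.

**Lemma 13.** Let $k\ge u$ and $N\ge u^2$. There is a universal $h_0$ such that, for $h_0\le h\le i$, the following event has probability at most $2\lambda^{-h}$: the vector $Dz$ is $2^{-h/4}$-spread for every $z\in Y_{i,h}$, but $\|\Phi y\|<2$ for some $y\in X_i$.

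*Proof.* Each $z\in Y_{i,h}$ has norm at least $R/4$. Given $D,S$ for which $Dz$ is $2^{-h/4}$-spread, Lemma 10 yields
$$\Pr\big[|\Phi z|_u\le2R2^{-h/2}\big]\le(192\cdot2^{-h/4})^{u/4}\le2^{-hu/32}\le\lambda^{-2h}.$$
There are at most $\lambda^h$ such points. By Lemma 8,
$$\Pr[\omega_h>R2^{-h/2}]\le(C2^{-h/4})^u\le\lambda^{-h}.$$
Outside these events, every $y\in X_i$ has $\|\Phi y\|\ge|\Phi y_h|_u-\omega_h\ge R2^{-h/2}\ge2$. ∎

*Proof of Theorem 5(a).* A volume argument gives $\lambda_X\le5^d$, so we may assume $m\le3d$. Then $N\ge C\epsilon^{-2}m^2$ also when $q=1$. Enlarge $h_0$ so that $2^{-h_0/4}\le t_0$ and $6\cdot2^{-h_0}\le0.01$.

*The nearest neighbor.* By (1) and Chebyshev's inequality, $\|\Phi x'\|\le1+\epsilon$ with probability at least $0.99$.

*Near points.* Apply Lemma 9 with $R=2^{h_0}$ and with $\eta$ a small constant multiple of $\epsilon$. With probability at least $0.98$, all $y\in X$ with $1+2\epsilon<\|y\|\le2^{h_0}$ satisfy $\|\Phi y\|^2\ge\|y\|^2-\epsilon>(1+\epsilon)^2$.

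*Far points.* For each non-empty shell with $i\ge h_0$ put
$$h(i)=\min\{i,\ h_0+\lceil(\log J)/m\rceil\},$$
and let $Y$ be the union of the sets $Y_{i,h(i)}$. Then $|Y|\le J^2\lambda^{h_0+1}$. So for $r$ a large constant multiple of $L+u$, either $|Y|\le e^r$ or $r\ge d$.

The requirement of Lemma 12 is $O(m^2)$ if $L\le u$, and $O(\psi(L)+Lm)$ otherwise. Hence, with probability at least $0.99$, all of $DY$ is $t_0$-spread. The failure probabilities in Lemma 13 sum to
$$\sum_i2\lambda^{-h(i)}\le2\sum_{h\ge h_0}2^{-h}+J\cdot\frac{2\lambda^{-h_0}}J\le0.01.$$
Outside these events all far points have $\|\Phi y\|\ge2$. The total failure probability is at most $0.05$. ∎

### 3.6 Lower bounds

Call a unit vector *$r$-flat* if its entries lie in $\{0,\pm r^{-1/2}\}$. If $F\subseteq G$ is an affine subspace of size $d/r$, then $\sqrt r\,1_F=f_z$ for an $r$-flat vector $z$. Such vectors are the usual hard inputs for Hadamard matrices [3, 7]. If an instance contains all $2^r$ signings of $z$, then it contains $Dz$ whatever $D$ is, and $\Phi(Dz)=k^{-1/2}PHz$.

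The first lemma uses the second moment method over subspaces, following Błasiok et al. [3]. We need a family small enough to fit in the instance.

**Lemma 14.** Let $r=2^\rho$ with $2\le r\le d$. There is a set $Z$ of at most $4^r$ $r$-flat vectors with the following property. If $q\le1/2$ and $N\le c\psi(r)$, then with probability at least $0.9$ some $z\in Z$ has $\Phi z=0$.

*Proof.* Put $w=\min\{\ell-\rho+1,\lfloor r/\rho\rfloor\}$. Then $\rho w\le r$ and $\psi(r)\le2r\rho w$.

Write $j\in G$ as $(j_1,j_2,j_3)$ with $j_1\in\mathbb F_2^\rho$ and $j_2\in\mathbb F_2^{w-1}$. For each of the $2^{\rho w}$ affine maps $\alpha:\mathbb F_2^{w-1}\to\mathbb F_2^\rho$, let $F_\alpha=\{j:j_1=\alpha(j_2)\}$. Let $Z$ consist of all signings of the corresponding $r$-flat vectors. It suffices that $P$ vanishes on all columns of some $F_\alpha$. Let $T$ be the number of such $\alpha$.

Each $\alpha$ is counted with probability $e^{-\mu}$, where
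$$\mu=\frac{kd}r\ln\frac1{1-q}\le\frac{2N}r\le\kappa\rho w,\qquad\kappa=4c.$$
Let $\zeta(\alpha)$ be the fraction of points at which $\alpha$ vanishes. Two maps $\alpha,\alpha'$ are both counted with probability $e^{-2\mu+\mu\zeta(\alpha-\alpha')}$. Therefore, with $\alpha$ uniformly random,
$$\Pr[T=0]\le\frac{\operatorname{Var}T}{(\mathbb ET)^2}=\mathbb E_\alpha\big[e^{\mu\zeta(\alpha)}-1\big].$$

Either $\zeta(\alpha)=0$, or $\zeta(\alpha)=2^{-h}$ with $0\le h\le\min\{\rho,w-1\}$. If $h=\rho$, then $\mu\zeta(\alpha)\le\kappa$.

For $h<\rho$ put $t_h=(\rho-h)(w-h)$. These are distinct positive integers. There are at most $4\cdot2^{h(w-h)}$ affine subspaces of codimension $h$ in $\mathbb F_2^{w-1}$, and $\alpha$ vanishes on a given one with probability $2^{-\rho(w-h)}$. So $\Pr[\zeta(\alpha)=2^{-h}]\le4\cdot2^{-t_h}$. Also $\rho w\le(h+1)^2t_h$, which gives $\mu2^{-h}\le3\kappa t_h$. Hence
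$$\Pr[T=0]\le e^\kappa-1+4\sum_{t\ge1}2^{-t}(e^{3\kappa t}-1),$$
and this is at most $0.1$ for small $c$. ∎

We place these directions at geometrically growing distances. This is a standard way to keep the doubling constant small; see for example [6].

*Proof of Theorem 5(b).* Let $r$ be the largest power of two with $r\le L/4$. Then $\psi(r)\ge c\psi(L)$ and $4^r\le\sqrt J$. List the set of Lemma 14 as $z_1,z_2,\dots$, let $z_0=e_0$ be a standard basis vector, and take
$$X=\{0\}\cup\{10^tz_t:0\le t\le|Z|\}.\tag{3}$$
This set has at most $\sqrt J+2\le J$ points and aspect ratio at most $2\cdot10^{\sqrt J}\le2^J$. With probability at least $0.9$, a point of norm at least 10 is mapped to $0$, so $\Phi$ errs.

To bound $\lambda_X$, consider a ball of radius $R$ centered in $X$ that contains at least two points. Let $10^tz_t$ be its point of largest norm. Then $R\ge0.9\cdot10^t$, so all its other points lie in $B(0,R/2)$. Thus $\lambda_X=2$. ∎

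For the dependence on $\epsilon$, we look for a vector that shrinks slightly.

**Lemma 15.** Let $r$ be a power of two, larger than a universal constant, with $4^r\le d$. Let $k\ge r$, $q\le1/2$ and $N\le c\epsilon^{-2}r^2$. There is a set $Z$ of at most $4^r$ $r$-flat vectors such that, with probability at least $0.9$, some $z\in Z$ has $(1+3\epsilon)\|\Phi z\|\le\|\Phi e_0\|$.

*Proof.* Here $\psi(r)=r^2$, so by Lemma 14 we may assume $N\ge r^2/C$. Put $\sigma^2=1/k+r/N$. Then $r\sigma^2\le C$.

*The vectors.* Let $\mathbb F$ be the field of order $d/r$, and let $V\subseteq\mathbb F$ be an $\mathbb F_2$-subspace of size $r$. Identify $G$ with $V\times\mathbb F$. For $2^r$ distinct elements $\alpha\in\mathbb F$, put $V_\alpha=\{(v,\alpha v):v\in V\}$. These subspaces meet pairwise in $\{0\}$. So their annihilators $F_\alpha$ have size $d/r$ and pairwise intersections of size $d/r^2$.

Let $Z$ contain all signings of the vectors $z_\alpha=r^{-1/2}1_{V_\alpha}$, and put $Y_\alpha=\|\Phi Dz_\alpha\|^2$. We apply the second moment method to $e^{-\theta Y_\alpha}$, where $\theta=\kappa\sqrt r/\sigma$ and $\kappa$ is a small constant. Note that $\theta^2\sigma^2=\kappa^2r$ and $\theta\sigma^2\le C\kappa$.

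*One vector.* The variable $Y_\alpha$ is a sum of $k$ independent copies of $\xi=(r/N)\,b\,g^2$, where $b\sim\mathrm{Bin}(d/r,q)$ and $g\sim\mathcal N(0,1)$ are independent. Direct computation gives
$$k\,\mathbb E\xi=1,\qquad k\operatorname{Var}\xi=\frac2k+\frac{3(1-q)r}N\in[\sigma^2,3\sigma^2],\qquad k\,\mathbb E\xi^3\le C\sigma^4.$$
Let $\varphi(t)=\mathbb Ee^{-t\xi}$. For $0\le t\le2\theta$, Taylor's theorem yields
$$k\ln\varphi(t)=-t+\tfrac12t^2k\operatorname{Var}\xi+O(t^3\sigma^4).$$
So for small $\kappa$, the mean $\mu=\mathbb Ee^{-\theta Y_\alpha}$ satisfies
$$\mu\ge e^{-\theta+\kappa^2r/4},\qquad\mathbb Ee^{-2\theta Y_\alpha}\le\mu^2e^{7\kappa^2r}.$$

*Two vectors.* For $\alpha\ne\alpha'$, one coordinate of the two images has the form $U+U_1$ and $U+U_2$. Here $U$ comes from the columns in $F_\alpha\cap F_{\alpha'}$. The three variables are independent and symmetric, and $U_1,U_2$ have the same distribution. Moreover,
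$$\mathbb EU^4\le\frac3{k^2r^2}+\frac3{kN}\le\frac{3\sigma^2}{kr}.$$
The function $\phi(t)=\mathbb Ee^{-\theta(t+U_1)^2}$ is even, and $|\phi''|\le2\theta$. Hence
$$\operatorname{Cov}\big(e^{-\theta(U+U_1)^2},e^{-\theta(U+U_2)^2}\big)=\operatorname{Var}\phi(U)\le\theta^2\,\mathbb EU^4\le3\kappa^2/k.$$
The rows are independent and $\varphi(\theta)\ge e^{-\theta/k}\ge1/2$. Therefore $\mathbb Ee^{-\theta(Y_\alpha+Y_{\alpha'})}\le\mu^2e^{12\kappa^2}$.

*Conclusion.* The average of the $2^r$ variables $e^{-\theta Y_\alpha}$ has variance at most
$$\mu^2\big(2^{-r}e^{7\kappa^2r}+e^{12\kappa^2}-1\big)\le\mu^2/100,$$
if we first take $\kappa$ small and then $r$ large. So with probability at least $0.96$, some $\alpha$ has $e^{-\theta Y_\alpha}\ge\mu/2$. For large $r$ this implies
$$Y_\alpha\le1-2\delta,\qquad\text{where }\delta=\kappa\sqrt r\,\sigma/16\ge10\sigma.$$
By (1), $\|\Phi e_0\|^2\ge1-10\sigma\ge1-\delta$ with probability at least $0.97$. For small $c$ we have $\delta\ge\kappa r/(16\sqrt N)\ge9\epsilon$. Thus
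$$(1+3\epsilon)^2Y_\alpha\le(1+\delta)(1-2\delta)\le\|\Phi e_0\|^2.\qquad∎$$

*Proof of Theorem 5(c).* Apply Lemma 15 with $r$ the largest power of two such that $r\le m/4$. Take $X=\{0,e_0\}\cup(1+3\epsilon)Z$. It has one scale, at most $\sqrt\lambda+2\le\lambda$ points, and aspect ratio at most $4\sqrt r\le m$. On the event of Lemma 15, $\Phi$ errs. ∎

### 3.7 Other preconditioners

Replacing $HD$ by another discrete matrix does not remove the dependence on the number of scales. The proof is the pigeonhole argument behind Siegel's lemma.

**Proposition 16.** Let $\Psi=P'U$ be any random matrix with $d$ columns. Suppose that $U$ always has integer entries of absolute value at most $b$, and that $P'$ always has at most $N'$ non-zero columns. If $N'\log(wb+1)<w$ for some integer $1\le w\le d$, then $\Psi$ errs with probability 1 on an instance with $\lambda_X=2$ and at most $3^w$ scales.

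*Proof.* Consider the $2^w$ zero-one vectors supported on the first $w$ coordinates. Each row of $U$ takes at most $wb+1$ values on them. So two of them agree on all rows read by $P'$, and their difference lies in $\ker\Psi$. Use (3) with the normalized non-zero vectors of $\{0,\pm1\}^w$. ∎

A product of $t$ blocks $HD$ is a multiple of such a matrix $U$ with $b=d^{t-1}$. So for $L\ge8$ it needs $N'=\Omega(L/(t\log d))$. Continuous randomness avoids this obstruction.

**Theorem 17.** Let $A$ be a diagonal matrix, independent of $\Phi$, with independent entries uniform in $[1,1+\epsilon/4]$. Suppose
$$k\ge C\epsilon^{-2}m,\qquad q\ge\min\{1,\ C(\epsilon^{-2}m^2+\log^3d)/(kd)\}.$$
Then $\Phi A$ preserves each instance with $\lambda_X\le\lambda$ with probability at least $0.9$. For the smallest such $k$ and $q$, it is evaluated in expected $O(d\log d+\epsilon^{-2}\log^2\lambda)$ real arithmetic operations.

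*Proof.* As before, assume $m\le3d$. Put $r=16u+\log d$. By Young's inequality, $r\log r\log d\le C(r^2+\log^3d)$, so Lemma 11 applies. With probability at least $0.99$ its conclusion holds for every half. For such an $S$ and any $D$, we claim that each unit vector $z$ satisfies
$$\Pr_A[DAz\text{ is not }t\text{-spread}]\le(Cdt/\epsilon)^u\qquad\text{for }0<t\le\sqrt{c_1}.\tag{4}$$

If fewer than $u$ coordinates of $z$ exceed $1/d$ in absolute value, then $\|z\|_1\le\sqrt u+1$. So $DAz\in\mathcal K_r$, and it is always $t$-spread.

Otherwise choose $u$ such coordinates, fix the other entries of $A$, and fix a half $I$. Suppose that two choices $A,A'$ both give energy $W_I$ at most $4t^2$. The vector $D(A-A')z$ is $u$-sparse, so it lies in $\mathcal K_r$ and has norm at most $4t/\sqrt{c_1}$. All such choices therefore lie in a cube of side $Cdt$. Since $\|DAz\|\le2$, a union bound over the halves proves (4).

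*Far points.* Lemmas 8, 10 and 13 hold with $DA$ in place of $D$ after changing constants, because we may condition on $A$ and $\|x\|\le\|Ax\|\le2\|x\|$. Let $i_1=\lceil C\log(d/\epsilon)\rceil$. For $i\ge i_1$ use $h=i$ and $t=2^{-i/4}$. By (4), some point of $DAY_{i,i}$ fails to be $t$-spread with probability at most $\lambda^i2^{-iu/8}\le\lambda^{-i}$. So all points of norm at least $2^{i_1}$ have images of norm at least 2, except with probability $0.01+\sum_{i\ge i_1}3\lambda^{-i}\le0.02$.

*Other points.* Condition on $A$, and let $X'=\{Ay:y\in X,\ \|y\|<2^{i_1}\}$. Covering at one eighth of the radius in $X$ and recentering shows that $\lambda_{X'}\le\lambda^3$. The instance $X'$ has at most $i_1+1$ scales, and its nearest neighbor distance $\nu$ lies in $[1,1+\epsilon/4]$.

Define $\epsilon'$ by $(1+\epsilon')\nu=1+\epsilon$. Then $\epsilon/2\le\epsilon'\le\epsilon$ and $(1+2\epsilon')\nu\le1+2\epsilon$. Since $\log^2(i_1+1)\le C(\epsilon^{-2}+\log^3d)$, Theorem 5(a) applies to $X'$ with $\epsilon'$. It gives both properties for these points with probability at least $0.95$. ∎

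## 4 Conclusion and future work

For $\lambda_0\le\lambda\le d$ and constant success probability, we have determined how sparse a nearest neighbor preserving FJLT can be. The size of the data set matters only through the number of distance scales. The lower bounds concern the sparsity of these transforms, not the running time of arbitrary embeddings.

For $\lambda>d$ the upper bound still holds, but we have not shown that it is tight. In particular, we do not know whether the term $Lm$ is needed there. We have also not determined the dependence on a small failure probability, or whether the term $\log^3d$ in Theorem 17 can be lowered.

## References

1. N. Ailon and B. Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39, 2009.
2. N. Ailon and E. Liberty. Almost optimal unrestricted fast Johnson-Lindenstrauss transform. arXiv:1005.5513.
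3. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135.
4. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
5. W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
6. A. Dallal and R. Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920.
7. O. N. Fandina, M. M. Høgsgaard and K. G. Larsen. The fast Johnson-Lindenstrauss transform is even faster. arXiv:2204.01800.
8. P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms* 3, 2007.
9. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
10. M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
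11. A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, 2003.
12. S. Oymak, B. Recht and M. Soltanolkotabi. Isometric sketching of any set via the restricted isometry property. arXiv:1506.03521.
13. J. Sivertsen. Fast nearest neighbor preserving embeddings. arXiv:1707.06867.
14. M. Sun and Z. Xu. Hadamard transforms for dimension reduction. arXiv:2610.25762.

## 5 Appendix: Concentration and Sampling

**(A1) Talagrand's inequality** (see [10]). For uniform $\sigma\in\{\pm1\}^d$ and convex $K\subseteq\mathbb R^d$,
$$\Pr[\sigma\in K]\cdot\Pr[\operatorname{dist}(\sigma,K)>t]\le e^{-t^2/16}.$$
Consequently, a convex 1-Lipschitz function $F$ satisfies $\Pr[|F(\sigma)-\mathbb EF|>t]\le Ce^{-ct^2}$.

**(A2) Lower tails** [11]. If $T=\sum\xi_i$ with independent $\xi_i\ge0$, then
$$\Pr[T\le\mathbb ET-t]\le\exp\Big(-t^2\big/\big(2\textstyle\sum\mathbb E\xi_i^2\big)\Big).$$

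**(A3) Moments.** For such a sum with bounded terms and an integer $p\ge2$,
$$\mathbb ET^p\le(2e\,\mathbb ET)^p+(2p)^p\sum\mathbb E\xi_i^p.$$
To see this, apply $(a+b)^{p-1}\le(pa)^{p-1}+eb^{p-1}$ with $a=\xi_i$ and $b=T-\xi_i$ in $\mathbb ET^p=\sum\mathbb E\xi_iT^{p-1}$. This gives $\mathbb ET^p\le p^{p-1}\sum\mathbb E\xi_i^p+e\,\mathbb ET\,(\mathbb ET^p)^{1-1/p}$. One of the two terms is at least $\mathbb ET^p/2$.

**(A4) Gaussians.** A 1-Lipschitz function $F$ of a standard Gaussian vector has $(\mathbb E|F-\mathbb EF|^p)^{1/p}\le C\sqrt p$ for $p\ge1$ [4]. A centered Gaussian vector $w$ with $\mathbb E\|w\|^2=1$ has
$$\Pr[\|w\|\le t]\le e\,\mathbb Ee^{-\|w\|^2/t^2}\le e(1+2/t^2)^{-1/2}\le2t.$$

*Proof of Lemma 11.* We regard functions on $G$ as functions on $I\times G$, and restrict to unit vectors $z\in\mathcal K_r$.

*Step 1: a small universe.* Put $q'=\min\{1,\max\{q,30r^3/(|I|d)\}\}$ and $M=|I|dq'$. Form $\Omega\subseteq I\times G$ by keeping each position with probability $q'$. Generate $S\cap(I\times G)$ by keeping each element of $\Omega$ with probability $\pi=q/q'$. Note that $\pi M\ge N/4$.

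With probability at least $1-e^{-u}$,
$$\Big|\sum_{\omega\in\Omega}\chi_a(\omega)-M\cdot1_{a=0}\Big|\le\frac M{2r}\qquad\text{for all }a\in G.$$
If $q'=1$, the left side is zero. Otherwise $M\ge30r^3$, and Bernstein's inequality bounds the failure probability by $2de^{-M/(10r^2)}\le e^{-r}$.

Fix such an $\Omega$. Then $|\Omega|\le1.1M$, and expanding the square gives $\sum_\Omega f_z^2\ge M/2$. If $q'=q$ we are done. Otherwise $|\Omega|\le33r^3$.

*Step 2: short descriptions of level sets.* This is the entropic descent of [5]. For a distribution $p$ on the $2d$ signed characters, put $F_p=\sqrt r\sum_\chi p(\chi)\chi$. Let $p^*$ put mass $|z_a|/\sqrt r$ on $\operatorname{sign}(z_a)\chi_a$ and distribute the remaining mass uniformly. Then $F_{p^*}=f_z$. By Jensen's inequality, the relative entropy of $p^*$ with respect to the uniform distribution is at most $\ln(2d\|p^*\|^2)\le\ln(2+4d/r)$.

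Start with $p$ uniform. Run phases $h=1,2,\dots$ with thresholds $\tau_h=2^{-h}\sqrt r$, ending with the first phase for which $\tau_h\le1/6$. In phase $h$, while some $\omega\in\Omega$ and sign $\varsigma$ have $\varsigma(f_z-F_p)(\omega)>\tau_h$, multiply each $p(\chi)$ by $\exp(\varsigma2^{-h}\chi(\omega))$ and normalize.

By Hoeffding's lemma, each update lowers the relative entropy of $p^*$ with respect to $p$ by at least $4^{-h}/2$. So the numbers $T_h$ of updates satisfy $\sum_h4^{-h}T_h\le2\ln(2+4d/r)$.

Record each update by the letter $(\omega,\varsigma)$, and the end of each phase by a separator. After phase $h$ the record is a word of length $l_h=h+T_1+\dots+T_h$, and
$$\sum_h\tau_h^2l_h\le Cr\log(2+d/r).\tag{5}$$
This word determines $p$, and hence the set $\Gamma_h=\{\omega\in\Omega:|F_p(\omega)|\ge2\tau_h\}$.

Within $\Omega$ we have $\{|f_z|\ge3\tau_h\}\subseteq\Gamma_h\subseteq\{|f_z|\ge\tau_h\}$, and $|f_z|\le\sqrt r<3\tau_1$. Therefore, on $\Omega$,
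$$\frac{f_z^2-1/4}{36}\le\sum_h\tau_h^21_{\Gamma_h}\le\frac43f_z^2.\tag{6}$$
In particular $\sum_h\tau_h^2|\Gamma_h|\ge M/160$.

*Step 3: a union bound.* For fixed $\Gamma\subseteq\Omega$ we have $\mathbb Ee^{-|S\cap\Gamma|}\le e^{-\pi|\Gamma|/2}$. So $|S\cap\Gamma|\ge\pi|\Gamma|/2-t$ except with probability $e^{-t}$. The alphabet has $E=2|\Omega|+1$ letters. For the set determined by a word of length $l$, take $t=u+l\ln(2E)$. The failure probabilities over all words sum to at most $e^{-u}$.

Outside this event, (5) and (6) give, for all $z$ simultaneously,
$$\frac43NW_I(z)\ge\sum_h\tau_h^2|S\cap\Gamma_h|\ge\frac{\pi M}{320}-Cr\big(u+\log r\,\log(2+d/r)\big).$$
If the constant in the hypothesis is large enough, the right side is at least $N/2000$. ∎
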